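# The Optimal Number of Annealing Phases for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An annealing schedule is a sequence of logconcave densities in which consecutive densities overlap. Kalai and Vempala showed that Boltzmann schedules are worst-case optimal for linear optimization over a convex body in $\mathbb R^n$, among schedules that depend only on the objective value. They left open whether other distributions ever do better.

We determine the length of the shortest schedule on every instance, up to a constant factor and an additive $O(\sqrt n)$. It is the affine-invariant distance between the covariance matrix of the body and that of the set of near-optimal points. For relative error at most $n^{-2}$, we show that the best Boltzmann schedule can be longer than the shortest schedule by a factor of order $n^{1/4}$, and never by more. Among schedules that depend only on the objective value, it is optimal on every instance up to a constant factor. We also determine, again up to a constant factor and an additive $O(\sqrt n)$, the number of phases between any two logconcave densities. Our bounds count phases rather than oracle calls, and the short schedules may depend on the body.

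## 1 Introduction

Simulated annealing minimizes a linear function $c\cdot x$ over a convex body $K\subset\mathbb R^n$ by sampling from the Boltzmann densities $e^{-\beta c\cdot x}$ on $K$ for increasing $\beta$. Kalai and Vempala [12] proved that $O(\sqrt n\log(n/\varepsilon))$ values of $\beta$, or *phases*, give relative error $\varepsilon$. They placed the method in a larger family of stochastic searches, defined by two requirements:

1. Each distribution is logconcave, so that a random walk can sample it.
2. Each distribution overlaps the next, so that the walk has somewhere to start.

On a cone, they showed that about $\sqrt n$ phases are necessary for any such sequence of functions of $c\cdot x$. In their concluding section they observed that other bodies seem to allow much shorter schedules, and that they knew no example on which non-Boltzmann distributions are better.

We find what the two requirements permit on each body. Suppose that the set of near-optimal points is narrower than $K$ by factors $e^{\lambda_1},\dots,e^{\lambda_n}$ along $n$ axes, as measured by covariance matrices. In Section 4 we show that the optimal number of phases is $(\sum_j\lambda_j^2)^{1/2}$, up to a constant factor and an additive $O(\sqrt n)$.

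Boltzmann schedules need not achieve this. In Section 5 we study a cylinder with a rounded base,
$$K^*=\{(t,y)\in\mathbb R\times\mathbb R^{n-1}:\ |y|^{\sqrt{n-1}}\le t\le 1\},$$
with objective $t$. For $\varepsilon\le n^{-2}$, every Boltzmann schedule needs $\Omega(n^{1/4}\log(1/\varepsilon))$ phases, while an explicit logconcave schedule needs only $O(\log(1/\varepsilon))$. We also show that no body has a larger gap, and that any gap beyond a constant requires densities that are not functions of the objective.

Kalai and Vempala also noted that any logconcave density can be turned into any other in $\sqrt n$ phases, times logarithmic factors that depend on the dimension and the scales. In Section 6 we sharpen this to a two-sided estimate for every pair. In particular, two isotropic logconcave densities are always $O(\sqrt n)$ phases apart, and a cube can be $\Omega(\sqrt n)$ phases from a rotated copy of itself.

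### 1.1 Related work

Abernethy and Hazan [1] identified the means of the Boltzmann densities with the central path of the entropic barrier. For interior-point methods, Nesterov and Todd [21] proposed Riemannian distance as a benchmark. Nesterov and Nemirovski [20] showed that the central path of a $\nu$-self-concordant barrier on a bounded set is within essentially a factor $O(\nu^{1/4})$ of that benchmark. For the entropic barrier, the competing paths consist of densities $e^{-\theta\cdot x}$. Our $O(n^{1/4})$ upper bound adapts their Cauchy–Schwarz argument so that it applies against all logconcave densities.

Štefankovič, Vempala and Vigoda [23] constructed short adaptive schedules within a given Gibbs family, and Lemma 3.6 is a version of their argument. See [11] for recent lower bounds in that setting. Gelman and Meng [10] studied optimal paths for estimating normalizing constants, including paths between Gaussians. Gaussian cooling is due to Cousins and Vempala [8] and was recently accelerated in [15]. We use an anisotropic form of it.

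Boedihardjo and Xie [4] separate two logconcave measures by a quadratic function when their covariances are far apart in a normalized Frobenius norm, losing a factor $\sqrt{\log n}$. Lemma 4.1(d) uses the same kind of test function, together with the dimension-free variance bound of Letwin [16].

## 2 Schedules and guarantees

Throughout, $n\ge2$, and $O,\Omega,\Theta$ hide only absolute constants. We write $u_K$ for the uniform density on $K$, and $f|_A$ for $f$ conditioned on $A$. The covariance matrices of $f$ and $u_K$ are $\Sigma_f$ and $\Sigma_K$.

**Definition 1** *Two probability densities are* adjacent *if $\int\min(f,g)\ge1/2$, that is, if their total variation distance is at most $1/2$. A* schedule *of length $k$ is a sequence $f_0,\dots,f_k$ of logconcave densities in which consecutive members are adjacent. The least length of a schedule from $f$ to $g$ is $d(f,g)$.*

The constant $1/2$ is a convenience. By Lemma 3.5, requiring only overlap $\tau$ weakens our lower bounds by a factor $O(\log(2/\tau))$.

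For convex bodies $A\subset K$, let $\mathrm{OPT}(K,A)$ be the least length of a schedule that starts at $u_K$, is supported in $K$, and ends with mass at least $1/2$ on $A$. For positive definite matrices $S,T$, let
$$\delta(S,T)=\Big(\sum_j\ln^2\lambda_j(S^{-1}T)\Big)^{1/2},$$
where $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ denote eigenvalues. This is a metric, invariant under congruence and inversion [2].

**Theorem 2.1** *For all convex bodies $A\subset K\subset\mathbb R^n$,*
$$\mathrm{OPT}(K,A)+\sqrt n=\Theta\big(\delta(\Sigma_K,\Sigma_A)+\sqrt n\big).$$

For linear optimization, let $\ell$ be $c\cdot x$, shifted and scaled to have range $[0,1]$ on $K$. The target is $K_\varepsilon=\{x\in K:\ell(x)\le\varepsilon\}$. A density on $K$ is *objective-based* if it equals $\omega(\ell(x))$ for a logconcave $\omega$. This is the class in the lower bound of [12]. The *Boltzmann* densities are $\mu_\beta\propto e^{-\beta\ell}1_K$ with $\beta\ge0$.

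Write $\mathrm{OPT}=\mathrm{OPT}(K,K_\varepsilon)$. Let OBJ and BOL be the same minimum over objective-based schedules and Boltzmann schedules, respectively. Thus $\mathrm{OPT}\le\mathrm{OBJ}\le\mathrm{BOL}$.

**Theorem 2.2** *Let $n\ge65$ and $0<\varepsilon\le n^{-2}$.*

*(a) For $K^*$ with objective $t$, $\mathrm{OPT}=O(\ln\frac1\varepsilon)$ and $\mathrm{OBJ}=\Omega(n^{1/4}\ln\frac1\varepsilon)$.*

*(b) For every $K$ and $c\neq0$, $\mathrm{BOL}=O(n^{1/4}\,\mathrm{OPT})$.*

*(c) For every $K$ and $c\ne0$, $\mathrm{BOL}=O(\mathrm{OBJ})$.*

For arbitrary densities we must also account for the means. As in the embedding of Gaussians in [6], put $\tilde x=(1,x)$, $M_f=\mathsf E_f\,\tilde x\tilde x^T$ and $\rho(f,g)=\delta(M_f,M_g)$. Both $d$ and $\rho$ are affine invariant. A density is *isotropic* if $M_f=I$. The Wasserstein distance $W_1(f,g)$ is the supremum of $\mathsf E_f\varphi-\mathsf E_g\varphi$ over 1-Lipschitz $\varphi$.

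**Theorem 2.3** *For all logconcave densities $f,g$ on $\mathbb R^n$,*
$$\Omega(\rho(f,g))\le d(f,g)\le O(\rho(f,g)+\sqrt n).$$
*If both are isotropic, then also $d(f,g)=\Omega(W_1(f,g))$.*

## 3 Preliminaries

Let $h(f)=-\int f\ln f$ be the entropy of $f$, and $\sigma_f(\varphi)$ the standard deviation of $\varphi$ under $f$. Let $\|\cdot\|_F$ be the Frobenius norm and $\|\cdot\|_L$ the gauge of a body $L$. A body or density is *centered* if its mean is $0$. Marginals and convolutions of logconcave measures are logconcave.

We quote four theorems. Theorem 2.2 needs only the first.

**Theorem 3.1** (see [9]) *Every logconcave density on $\mathbb R^n$ satisfies $\sigma_f(\ln f)\le\sqrt n$.*

**Theorem 3.2** *Let $f$ be a logconcave density.*

*(a) (Letwin [16]; see also [7].) If $f$ is isotropic and $H$ is symmetric, then $\sigma_f(x^THx)\le\sqrt8\,\|H\|_F$.*

*(b) (The Kannan–Lovász–Simonovits inequality; see [3].) If $\varphi$ is 1-Lipschitz, then $\sigma_f(\varphi)^2=O(\lambda_1(\Sigma_f))$.*

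Part (b) is used only for the $W_1$ bound.

**Theorem 3.3** (The slicing theorem [14].) *Every logconcave density on $\mathbb R^j$ satisfies $h(f)\ge\frac12\ln\det\Sigma_f-O(j)$.*

Let $N(A,B)$ be the least number of translates of $B$ that cover $A$. The next theorem is due to Pisier for symmetric bodies and to Vritsiou in general.

**Theorem 3.4** ([24]) *There are absolute constants $\alpha\in(0,1]$ and $C_0,t_0\ge1$ such that every convex body $L\subset\mathbb R^n$ has a centered ellipsoid $\mathcal E$ with*
$$N(L,t\mathcal E),\ N(\mathcal E,tL)\le\exp(C_0nt^{-\alpha})\qquad\text{for all }t\ge t_0.$$

We call $\mathcal E$ a *regular ellipsoid* of $L$. We also use the following standard facts.

- **(F1)** A logconcave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$. It has mass at least $1/e$ on each side of its mean [18].
- **(F2)** An isotropic convex body contains the unit ball and lies in the ball of radius $n+1$ [13]. An affine function with range $[0,1]$ on a convex body is at least $1/(n+1)$ at the centroid.
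- **(F3)** If $P\succ0$ and $f(x)e^{x^TPx/2}$ is logconcave, then $\Sigma_f\preceq P^{-1}$ [5].
- **(F4)** If $p$ is a $j$-dimensional marginal of the uniform density on a convex body, then $\mathrm{vol}_j(\operatorname{supp}p)\cdot\sup p\le\binom nj$ [22].

When $M_f=I$, the matrix $\Sigma_g^{-1}$ is a principal submatrix of $M_g^{-1}$. Eigenvalue interlacing and affine invariance therefore give, for all $f,g$,
$$\delta(\Sigma_f,\Sigma_g)\le\rho(f,g).\tag{1}$$

The next two lemmas are proved in the appendix.

**Lemma 3.5** *Let $f,g$ be logconcave densities with $\int\min(f,g)\ge\tau>0$. They are joined by a schedule of length at most $2\lceil\log_2(1/\tau)\rceil$ within the union of their supports. If they are adjacent, they are also joined by a path of logconcave densities, continuous in total variation, each adjacent to $f$ or to $g$. If $f,g$ are objective-based, the schedule and the path can be taken objective-based.*

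**Lemma 3.6** *Let $(f_s)_{a\le s\le b}$ be logconcave densities, and let $m$ be a continuous function with*
$$\mathrm{KL}(f_s\|f_t)+\mathrm{KL}(f_t\|f_s)=(t-s)(m(s)-m(t)).\tag{2}$$
*Then the family contains a schedule from $f_a$ to $f_b$ of length at most $2\sqrt J+2$, where $J=(b-a)(m(a)-m(b))$.*

Identity (2) holds for any family $f_s\propto e^{-sW}f$, with $m(s)=\mathsf E_{f_s}W$.

## 4 Analysis of the optimal schedule

Section 4.1 bounds the progress made in one phase. Section 4.2 constructs three kinds of short schedule. We combine them in Section 4.3.

### 4.1 Progress in one phase

**Lemma 4.1** *Let $f,g$ be adjacent logconcave densities. Then:*

*(a) $|\mathsf E_f\varphi-\mathsf E_g\varphi|\le\sqrt2\,(\sigma_f(\varphi)+\sigma_g(\varphi))$ whenever both variances are finite;*

*(b) $|h(f)-h(g)|\le4\sqrt n$;*

*(c) $\sigma_g(\ell)\le10\,\sigma_f(\ell)$ and $\mathsf E_g\ell^2\le600\,\mathsf E_f\ell^2$ for every affine $\ell$;*

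*(d) $\rho(f,g)\le C_1$, an absolute constant.*

**Proof.** Let $p$ be the density proportional to $\min(f,g)$. Then $p\le2f$, so
$$|\mathsf E_p\varphi-\mathsf E_f\varphi|^2\le\mathsf E_p(\varphi-\mathsf E_f\varphi)^2\le2\sigma_f(\varphi)^2.\tag{3}$$
The same holds for $g$, which gives (a).

By (3) and Theorem 3.1, $-\mathsf E_p\ln f$ is within $\sqrt{2n}$ of $h(f)$, and $-\mathsf E_p\ln g$ is within $\sqrt{2n}$ of $h(g)$. These two expectations differ by $\mathrm{KL}(p\|f)-\mathrm{KL}(p\|g)$. Both divergences lie in $[0,\ln2]$, and (b) follows.

Let $\ell$ be affine and nonconstant. By (F1), the density of $\ell$ under $p$ is at most $2/\sigma_g(\ell)$. A density bounded by $B$ has variance at least $1/(12B^2)$. Hence, by (3),
$$\sigma_g(\ell)^2/48\le\sigma_p(\ell)^2\le2\sigma_f(\ell)^2.$$
This is the first part of (c). By (a), $|\mathsf E_g\ell|\le|\mathsf E_f\ell|+11\sqrt2\,\sigma_f(\ell)$, which gives the second. By symmetry, $M_f/600\preceq M_g\preceq600M_f$.

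For (d), we first note that every logconcave $g$ and symmetric $H$ satisfy
$$\sigma_g(\tilde x^TH\tilde x)\le5\,\|M_g^{1/2}HM_g^{1/2}\|_F.$$
By affine invariance it suffices to check this for isotropic $g$. There the linear part has standard deviation at most $2\|H\|_F$, and Theorem 3.2(a) bounds the quadratic part.

Now normalize $M_f=I$, and take $H=M_g-I$ and $\varphi=\tilde x^TH\tilde x$. By (a),
$$\|H\|_F^2=\mathsf E_g\varphi-\mathsf E_f\varphi\le5\sqrt2\,(1+600)\,\|H\|_F.$$
So $\|M_g-I\|_F=O(1)$. Since $|\ln\lambda|\le600|\lambda-1|$ for $\lambda\ge1/600$, this proves (d). □

A schedule may end at a density on $A$ that is far from uniform. The next lemma limits what this can gain. A similar use of slicing on principal subspaces appears in [17]. Define $\delta_+$ like $\delta$, with $\ln_+=\max(\ln,0)$ in place of $\ln$.

**Lemma 4.2** *If $g$ is a logconcave density supported in a convex body $A$, then $\delta_+(\Sigma_A,\Sigma_g)=O(\sqrt n)$.*

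**Proof.** Normalize $\Sigma_A=I$. Let $g_j$ and $p$ be the marginals of $g$ and $u_A$ on the span of the top $j$ eigenvectors of $\Sigma_g$. Gaussians maximize entropy for a given covariance, so $-\ln\sup p\le h(p)\le\frac j2\ln(2\pi e)$. By Theorem 3.3 and (F4),
$$\tfrac j2\ln\lambda_j(\Sigma_g)-O(j)\le h(g_j)\le\ln\mathrm{vol}_j(\operatorname{supp}p)\le\ln\tbinom nj+O(j).$$
Thus $\ln\lambda_j(\Sigma_g)\le2\ln(n/j)+O(1)$. Finally, $\sum_{j\le n}\ln^2(n/j)=O(n)$. □

### 4.2 Three short schedules

The first schedule flattens a density.

**Lemma 4.3** *Every logconcave density $f$ is joined, within its support and in $O(n^{1/4})$ phases, to the uniform density on one of its level sets.*

**Proof.** Write $f=e^{-V}$, and let $D$ be the closure of $\{V\le h(f)+\sqrt{2n}\}$. By Theorem 3.1 and Chebyshev's inequality, $D$ has mass at least $1/2$. So $D$ is a convex body and $f|_D$ is adjacent to $f$.

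Apply Lemma 3.6 to $f_s\propto e^{-sV}1_D$ for $0\le s\le1$. We have $m(0)\le h(f)+\sqrt{2n}$ by the definition of $D$. Since $f|_D\le2f$, we have $m(1)\ge h(f)-\sqrt{2n}$ as in (3). Hence $J=O(\sqrt n)$. □

The second schedule is Gaussian cooling with the mean held fixed. Let $K$ be a centered convex body. For $P\succeq0$, let
$$\nu_P\propto e^{\theta\cdot x-x^TPx/2}\,1_K,$$
where $\theta=\theta(P)$ minimizes the integral of the right side. This integral is strictly convex in $\theta$, and it is coercive because $0$ is interior to $K$. So $\theta(P)$ exists, and it is smooth by the implicit function theorem. The first-order condition says that $\nu_P$ is centered. In particular, $\nu_0=u_K$.

**Lemma 4.4** *Within this family, $u_K$ is joined to $\nu_{\Sigma_K^{-1}}$ in $O(\sqrt n)$ phases. For $P_0,P_1\succ0$, the densities $\nu_{P_0}$ and $\nu_{P_1}$ are joined in $\lceil2\delta(P_0,P_1)\rceil$ phases. The second claim also holds for $K=\mathbb R^n$, where $\nu_P$ is the Gaussian $\mathcal N(0,P^{-1})$.*

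**Proof.** The densities $\nu_{s\Sigma_K^{-1}}$, $0\le s\le1$, are centered, so their linear terms contribute nothing to the left side of (2). Hence (2) holds with $m(s)=\frac12\mathsf E\,x^T\Sigma_K^{-1}x\ge0$. Since $m(0)=n/2$, the first claim follows from Lemma 3.6.

For the second, let $P_s=P_0^{1/2}e^{sH}P_0^{1/2}$, where $H=\ln(P_0^{-1/2}P_1P_0^{-1/2})$. Then
$$\|P_s^{-1/2}\dot P_sP_s^{-1/2}\|_F=\|H\|_F=\delta(P_0,P_1).$$
Fix $s$, take expectations under $\nu_{P_s}$, and let $\Sigma$ be its covariance. With $\varphi=\frac12x^T\dot P_sx$, we have
$$\xi:=\partial_s\ln\nu_{P_s}=\dot\theta\cdot x-(\varphi-\mathsf E\varphi).$$
The mean does not depend on $s$, so $\mathsf E[\xi x]=0$. Hence $\mathsf E\xi^2=-\mathsf E[\xi(\varphi-\mathsf E\varphi)]$. Cauchy–Schwarz, Theorem 3.2(a) and (F3) give
$$(\mathsf E\xi^2)^{1/2}\le\sigma(\varphi)\le\sqrt2\,\|\Sigma^{1/2}\dot P_s\Sigma^{1/2}\|_F\le\sqrt2\,\delta(P_0,P_1).$$
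The speed of the path in total variation is $\frac12\mathsf E|\xi|\le\delta(P_0,P_1)$. Equally spaced values of $s$ give the schedule. □

The third schedule conditions a density on a convex set. Let $L$ be a centered convex body with regular ellipsoid $\mathcal E$, and put $\kappa=\alpha/2$. Each of the pairs $(B,Q)=(L,\mathcal E)$ and $(B,Q)=(\mathcal E,L)$ satisfies
$$\ln\frac{\mathrm{vol}(tB-Q)}{\mathrm{vol}(tB)}=O(nt^{-\kappa})\qquad\text{for all }t>0.\tag{4}$$
To see this, note that one of $B,Q$ is symmetric, so $\mathrm{vol}(tB-Q)=\mathrm{vol}(tB+Q)$. For $t\ge t_0^2$, cover $Q$ by translates of $\sqrt t\,B$. The left side of (4) is then at most $C_0nt^{-\kappa}+n\ln(1+t^{-1/2})$. For $t<t_0^2$, the inclusion $tB\subset t_0^2B$ bounds it by $O(n)+n\ln(t_0^2/t)$.

**Lemma 4.5** *Let $(B,Q)$ be either of these pairs. Let $f$ be a centered logconcave density with $\mathsf E_f\|x\|_Q\le1$. Then $f$ is joined to $f|_B$, within its support, in $O(\sqrt n)$ phases.*

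**Proof.** We first bound the mass of $tB$ from below, by an entropy argument of Milman and Pajor [19]. Let $X\sim f$ and $Y\sim u_{tB}$ be independent. The density $p$ of $Y-X$ is centered and logconcave, and $p(0)=\Pr(X\in tB)/\mathrm{vol}(tB)$. By Jensen's inequality, $\ln p(0)\ge-h(p)$.

The variable $R=\lceil\|X\|_Q\rceil$ is almost surely a positive integer and has mean at most $2$. Its entropy is therefore at most $\ln4$. Given $R$, the point $Y-X$ lies in $tB-RQ$, so
$$h(p)\le\ln4+\mathsf E\ln\mathrm{vol}(tB-RQ).$$
By Brunn–Minkowski, $r\mapsto\ln(\mathrm{vol}(tB-rQ)/\mathrm{vol}(tB))$ is concave, and it vanishes at $0$. Its value at $R$ is thus at most $R$ times its value at $1$. With (4), we obtain
$$-\ln\Pr(X\in tB)\le\ln4+O(nt^{-\kappa}).$$

Now let $f_b\propto e^{-b\|x\|_B}f$ and $\Phi(b)=-\ln\mathsf E_fe^{-b\|x\|_B}$. The derivative of $\Phi$ is $m(b)=\mathsf E_{f_b}\|x\|_B$, which is nonincreasing. Also $\Phi(b)\le bt-\ln\Pr(X\in tB)$ for every $t>0$. Taking $t=(n/b)^{1/(1+\kappa)}$ and $\eta=\kappa/(1+\kappa)$ gives
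$$b\,m(b)\le\Phi(b)\le\ln4+O\big(n(b/n)^\eta\big).\tag{5}$$

Let $b_0$ be a constant multiple of $n$, large enough that (5) gives $m(b_0)\le1/2$. Put $b_j=2^{-j}b_0$ and $r=\lceil\eta^{-1}\log_2n\rceil$. The schedule has four parts.

- Both $f$ and $f_{b_r}$ dominate $e^{-b_r\|x\|_B}f$, so their overlap is at least $e^{-\Phi(b_r)}=\Omega(1)$. Lemma 3.5 joins them in $O(1)$ phases.
- On $[b_{j+1},b_j]$, Lemma 3.6 applies with $J\le b_{j+1}m(b_{j+1})=O(1+n2^{-\eta j})$. Summing over $j<r$, we reach $f_{b_0}$ in $O(r+\sqrt n)=O(\sqrt n)$ phases.
- By Markov's inequality, $f_{b_0}$ is adjacent to $f_{b_0}|_B$.
- The family $f_b|_B$, $0\le b\le b_0$, has $J\le b_0$. So we reach $f|_B$ in $O(\sqrt n)$ more phases. □

**Corollary 4.6** *If $L$ is a centered convex body with regular ellipsoid $\mathcal E$, then $d(u_L,u_{\mathcal E})=O(\sqrt n)$ and $\delta(\Sigma_L,\Sigma_{\mathcal E})=O(\sqrt n)$.*

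**Proof.** Lemma 4.5 with $f=u_Q$ joins both $u_L$ and $u_{\mathcal E}$ to $u_{L\cap\mathcal E}$. The second claim follows from Lemma 4.1(d) and (1). □

### 4.3 Proof of Theorem 2.1

Write $\Lambda=\delta(\Sigma_K,\Sigma_A)$.

*Lower bound.* Take an optimal schedule and condition its last density on $A$. We reach a density $g$ supported in $A$ after $k=\mathrm{OPT}(K,A)+1$ phases. By Lemma 4.1(d) and (1), $\delta(\Sigma_g,\Sigma_K)\le C_1k$.

For positive definite $R,S,T$, the min-max principle gives $\lambda_{2j-1}(R^{-1}T)\le\lambda_j(R^{-1}S)\lambda_j(S^{-1}T)$. Hence $\delta_+(R,T)\le\sqrt2\,(\delta_+(R,S)+\delta_+(S,T))$, and
$$\Lambda\le\delta_+(\Sigma_K,\Sigma_A)+\sqrt2\,\delta_+(\Sigma_A,\Sigma_g)+\sqrt2\,\delta_+(\Sigma_g,\Sigma_K).$$
The first two terms are $O(\sqrt n)$ by Lemma 4.2. The third is $O(k)$.

*Upper bound.* Translate so that $K$ is centered. Let $a$ be the centroid of $A$, let $L=A-a$, and let $\mathcal E$ be a regular ellipsoid of $L$. We first shrink the distribution about the origin until it fits in $L$. Then we slide it into $A$.

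By Corollary 4.6, $\delta(\Sigma_K,\Sigma_{\mathcal E})\le\Lambda+O(\sqrt n)$. So Lemma 4.4 takes us from $u_K$ to $f=\nu_{\Sigma_{\mathcal E}^{-1}}$ in $O(\Lambda+\sqrt n)$ phases. The density $f$ is centered, and $\Sigma_f\preceq\Sigma_{\mathcal E}$ by (F3). Since $\|x\|_{\mathcal E}^2=x^T\Sigma_{\mathcal E}^{-1}x/(n+2)$, we have $\mathsf E_f\|x\|_{\mathcal E}\le1$. Lemma 4.5 takes us to $f|_L$. Lemma 4.3 then takes us to $u_D$ for a convex body $D\subset K\cap L$.

So far we have used $O(\Lambda+\sqrt n)$ phases. By Lemma 4.1(d) and (1), $\delta(\Sigma_K,\Sigma_D)=O(\Lambda+\sqrt n)$. By (F2), $|\Sigma_K^{-1/2}a|\le n+1$. So there is a positive integer $r=O(\Lambda+\sqrt n)$ with
$$2^{-r}|\Sigma_D^{-1/2}a|\le1/(2n).$$

For an interval $I\subset[0,1]$, let $g_I$ be the density of $Z+Ua$, where $Z\sim u_D$ and $U$ is independent and uniform on $I$. This density is logconcave. It is supported in $K$, because $K$ contains both $D$ and $D+a$. Let $I$ run through
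$$[0,2^{-r}],\ \dots,\ [0,\tfrac12],\ [0,1],\ [\tfrac12,1],\ \dots,\ [1-2^{-r},1].$$
Consecutive laws of $U$ are adjacent, so consecutive $g_I$ are adjacent.

It remains to connect the two ends. Let $D'$ be $D$ shrunk about its centroid by the factor $1-1/(2n)$. It has at least half the volume of $D$. By (F2), $D'+sa\subset D$ whenever $|s|\le2^{-r}$. So the first $g_I$ agrees with $u_D$ on $D'$, and the last agrees with $u_{D+a}$ on $D'+a$. Both pairs are therefore adjacent. We reach $u_{D+a}$, which is supported in $A$, in $2r+2$ further phases. □

The additive term cannot be dropped for general $A\subset K$. Let $K$ be the centered ball of radius $\sqrt n+2$, and let $A=K\cap[-\sqrt3,\sqrt3]^n$. By Chebyshev's inequality, $A$ contains at least half of this isotropic cube, so $\delta(\Sigma_A,I)\le C_1$. Also $\Sigma_K=(1+O(n^{-1/2}))I$, and hence $\Lambda=O(1)$. But $\mathrm{vol}(K)^{1/n}\to\sqrt{2\pi e}>2\sqrt3\ge\mathrm{vol}(A)^{1/n}$. For large $n$, Lemma 4.1(b) forces $\Omega(\sqrt n)$ phases.

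## 5 The cost of Boltzmann schedules

We now prove Theorem 2.2. Shrinking $K$ by the factor $1-\varepsilon$ toward a maximizer of $\ell$ shows that $K_\varepsilon$ has uniform measure at most $1-(1-\varepsilon)^n<1/2$. So $\mathrm{OPT}\ge1$. We may therefore end any schedule with an extra phase that conditions on $K_\varepsilon$, at most doubling its length.

### 5.1 A cylinder with a rounded base

Put $N=n-1$ and $q=\sqrt N\ge8$. When $t$ drops by a factor $e$, the cross-section of $K^*$ shrinks in radius by only a factor $e^{1/q}$. A density whose radius fluctuates by about $1/q$ can follow this change in $O(1)$ phases. An objective-based density is uniform on each cross-section, so its radius stays within about $1/N$ of the boundary.

**Proof.** [of Theorem 2.2(a)] *Lower bound.* The cross-section at height $t$ has volume proportional to $t^q$. Under an objective-based density, $t$ therefore has a density $t^{\lfloor q\rfloor}\omega(t)$ with $\omega$ logconcave. The sequence $\frac1{j!}\int_0^\infty t^j\omega(t)\,dt$ is logconcave [18, Lemma 5.3]. As in [12, Lemma 5.3], this gives
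$$\sigma(t)\le\mathsf Et/\sqrt{\lfloor q\rfloor+1}\le\mathsf Et/\sqrt q.$$
Let $\eta=\sqrt{2/q}\le1/2$. By Lemma 4.1(a), each phase multiplies $\mathsf Et$ by at least $(1-\eta)/(1+\eta)\ge e^{-3\eta}$. The mean starts at $(q+1)/(q+2)\ge1/2$ and ends at most $\varepsilon$. This takes $\Omega(\sqrt q\ln\frac1\varepsilon)$ phases.

*Upper bound.* For $0\le s\le N$, let $f_s\propto e^{-(N-s)|y|}1_{K^*}$. These densities are logconcave, and $f_N=u_{K^*}$. We first move from $f_N$ to $f_0$.

Use the coordinate $w$ defined by $|y|=e^{-w/q}$, and let $\psi(v)=e^{-v}-1+v$. Under $f_s$, the direction of $y$ is uniform and independent of $(t,w)$. The pair $(t,w)$ has density proportional to
$$\exp\big(-sw/q-(N-s)\psi(w/q)\big)\qquad\text{on }e^{-w}\le t\le1.\tag{6}$$
The family satisfies (2) with $m(s)=\mathsf E_{f_s}(1-|y|)$, and $0\le m(s)\le\mathsf E_{f_s}w/q$.

For $s>0$, the density of $w$ is $we^{-sw/q}$ times a decreasing function, since $(1-e^{-w})/w$ decreases and $\psi$ increases. So $\mathsf Ew\le2q/s$ and $m(s)\le2/s$.

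For $s=0$, we use that $\psi(v)/v^2=\int_0^1(1-r)e^{-rv}dr$ decreases from $1/2$. This gives
$$w-1\le N\psi(w/q)\le w^2/2.\tag{7}$$
Hence $\mathsf E_{f_0}w=O(1)$ and $m(0)=O(1/q)$.

It follows that $J=O(1)$ on $[0,q]$ and on every interval $[s,\min(2s,N)]$. By Lemma 3.6, we reach $f_0$ in $O(\log n)$ phases.

Now let $\pi_i$ be the image of $f_0$ under $(t,y)\mapsto(e^{-i}t,e^{-i/q}y)$. This linear map takes $K^*$ onto $K^*\cap\{t\le e^{-i}\}$. By (6) and (7), the density of $(t,w)$ under $\pi_0$ satisfies $p_0(t,w)\ge e^{-1-w^2/2}$ on its support. Under $\pi_1$, the density is $e\,p_0(et,w-1)$. Both are at least $e^{-11/2}$ on the rectangle
$$e^{-2}\le t\le e^{-1},\qquad2\le w\le3.$$
So the overlap of $\pi_0$ and $\pi_1$ is at least an absolute constant. Each pair $(\pi_i,\pi_{i+1})$ is a linear image of $(\pi_0,\pi_1)$, and Lemma 3.5 joins it in $O(1)$ phases. We stop at $i=\lceil\ln\frac1\varepsilon\rceil$. The total length is $O(\log n+\ln\frac1\varepsilon)=O(\ln\frac1\varepsilon)$. □

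### 5.2 The largest possible gap

For $\beta\in\mathbb R$, let $\mu_\beta\propto e^{-\beta\ell}1_K$ and $m(\beta)=\mathsf E_{\mu_\beta}\ell$. Then $m$ is a decreasing bijection onto $(0,1)$, and $m'(\beta)=-\sigma_{\mu_\beta}(\ell)^2$. Let $\beta^*>0$ satisfy $\mu_{\beta^*}(K_\varepsilon)=1/2$.

**Proof.** [of Theorem 2.2(b)] Let $k=\mathrm{OPT}+1$. Some density $g$ supported in $K_\varepsilon$ is reached in $k$ phases. By Lemma 4.1(b,c) and (F2),
$$\ln\mathrm{vol}(K_\varepsilon)\ge h(g)\ge\ln\mathrm{vol}(K)-4k\sqrt n,\qquad(n+1)^{-2}\le\mathsf E_{u_K}\ell^2\le600^k\varepsilon^2.$$
Since $\varepsilon\le n^{-2}$, the second inequality gives $\ln\frac1\varepsilon=O(k)$. By [12, Lemma 4.1], $m(\beta^*)\le n/\beta^*$. Also $m(\beta^*)\ge\varepsilon/2$. Hence $\ln\beta^*\le\ln(2n/\varepsilon)=O(k)$.

Let $v$ be the value of $-\ln\mu_{\beta^*}$ on $\{\ell=\varepsilon\}$. It is a median of $-\ln\mu_{\beta^*}$, and $e^{-v}\mathrm{vol}(K_\varepsilon)\le1$. A median is within one standard deviation of the mean. So by Theorem 3.1,
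$$h(\mu_{\beta^*})\ge v-\sqrt n\ge h(\mu_0)-5k\sqrt n.$$

Cut $[0,\beta^*]$ at $1,2,4,\dots$ into $O(k)$ intervals. On the first, $J\le1$. Any other interval $[b,b']$ has $b'\le2b$. Since $\frac d{d\beta}h(\mu_\beta)=\beta m'(\beta)$, it satisfies
$$J\le b\,(m(b)-m(b'))\le h(\mu_b)-h(\mu_{b'}).$$
The values of $J$ thus sum to $O(k\sqrt n)$. By Lemma 3.6 and Cauchy–Schwarz,
$$\mathrm{BOL}=O\Big(k+\sqrt{k\cdot k\sqrt n}\Big)=O(n^{1/4}k).\qquad\square$$

### 5.3 Optimality among functions of the objective

**Lemma 5.1** *Let $\nu,\nu'$ be adjacent objective-based densities with $\mathsf E_\nu\ell=m(\beta)$ and $\mathsf E_{\nu'}\ell=m(\beta')$. Then $(\beta'-\beta)(m(\beta)-m(\beta'))=O(1)$.*

**Proof.** Let $g$ be any objective-based density, and define $b$ by $\mathsf E_g\ell=m(b)$. The ratio $g/\mu_b$ is a logconcave function of $\ell$. So $g\ge\mu_b$ exactly when $\ell$ lies in some interval, with endpoints $r\le s$. Hence
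$$\int(\ell-r)(\ell-s)(g-\mu_b)\le0.$$
Since the means agree, this says that $\sigma_g(\ell)^2\le\sigma_{\mu_b}(\ell)^2=-m'(b)$.

Let $g$ run along the path from $\nu$ to $\nu'$ given by Lemma 3.5. Then $b$ takes every value between $\beta$ and $\beta'$. By Lemma 4.1(c), $\sigma_g(\ell)\ge\sigma_\nu(\ell)/100$ throughout. Hence
$$|\beta'-\beta|\le10^4\,|m(\beta)-m(\beta')|/\sigma_\nu(\ell)^2.$$
Finally, $|m(\beta)-m(\beta')|\le11\sqrt2\,\sigma_\nu(\ell)$ by Lemma 4.1(a,c). □

**Proof.** [of Theorem 2.2(c)] Take an optimal objective-based schedule and condition its last density on $K_\varepsilon$. Replace each density by the $\mu_\beta$ with the same mean of $\ell$. Then replace negative values of $\beta$ by $0$, which does not increase $J$. By Lemmas 5.1 and 3.6, we obtain a Boltzmann schedule of length $O(\mathrm{OBJ})$ from $\mu_0$ to some $\mu_\beta$ with $m(\beta)\le\varepsilon$.

If $\beta\ge\beta^*$, we are done. Otherwise, since the likelihood ratio is monotone, the total variation distance from $\mu_\beta$ to $\mu_{\beta^*}$ equals $\mu_{\beta^*}(K_s)-\mu_\beta(K_s)$ for some $s$. This is at most $1/2$ if $s\le\varepsilon$. By (F1), it is at most $1-1/e$ if $s>\varepsilon$. So Lemma 3.5 joins $\mu_\beta$ to $\mu_{\beta^*}$ by an objective-based schedule of length $O(1)$. We convert that schedule in the same way. □

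## 6 Extending to arbitrary logconcave densities

**Proof.** [of Theorem 2.3] The bound $\rho(f,g)\le C_1d(f,g)$ follows from Lemma 4.1(d) and the triangle inequality.

*Upper bound.* By Lemma 4.3 and Corollary 4.6, $f$ is within $O(\sqrt n)$ phases of the uniform density on an ellipsoid. By Lemma 4.3 applied to Gaussians, and affine invariance, that density is within $O(n^{1/4})$ phases of a Gaussian $\gamma_f$. Define $\gamma_g$ in the same way. The lower bound just proved gives
$$\rho':=\rho(\gamma_f,\gamma_g)\le\rho(f,g)+O(\sqrt n).$$

Normalize $\gamma_f=\mathcal N(0,I)$, and write $\gamma_g=\mathcal N(v,\Sigma)$. Since $M_{\gamma_g}\succeq\tilde v\tilde v^T$, we have $\delta(I,I+vv^T)=\ln(1+|v|^2)\le\rho'$. By (1), $\delta(I,\Sigma)\le\rho'$. Consider the route
$$\mathcal N(0,I)\to\mathcal N(0,I+vv^T)\to\mathcal N(v,I+vv^T)\to\mathcal N(v,\Sigma).$$
The first and last moves take $O(1+\rho')$ phases by Lemma 4.4. The middle pair has KL divergence at most $1/2$, so it is adjacent by Pinsker's inequality.

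*The transport bound.* Let $f_0,\dots,f_k$ be a schedule between isotropic $f$ and $g$, with covariances $\Sigma_i$. These may become exponentially large in $k$, so we cannot apply Theorem 3.2(b) directly. We show that they stay bounded after projecting out a single subspace of dimension $O(k^2)$.

Since $\delta(I,\Sigma_i)\le C_1k$, at most $C_1^2k^2$ eigenvalues of $\Sigma_i$ exceed $e$. Put $B_0=eI$. Given $B_{i-1}$, choose a basis in which the quadratic forms $B_{i-1}$ and $\Sigma_i$ are both diagonal, and let $B_i$ be their entrywise maximum in that basis. Then $B_i\succeq B_{i-1}$ and $B_i\succeq\Sigma_i$, and
$$\ln\det B_i-\ln\det B_{i-1}=\sum_j\ln_+\lambda_j(B_{i-1}^{-1}\Sigma_i).$$
Because $B_{i-1}\succeq eI$, at most $C_1^2k^2$ terms are nonzero. Because $B_{i-1}\succeq\Sigma_{i-1}$, their squares sum to at most $C_1^2$. So the sum is at most $C_1^2k$, and $\ln\det(B_k/e)\le C_1^2k^2$.

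Since $B_k/e\succeq I$, the eigenvectors of $B_k$ with eigenvalue above $e^2$ span a subspace $F$ of dimension at most $C_1^2k^2$. Let $\Pi$ be the orthogonal projection onto $F^\perp$. Under every $f_i$, the vector $\Pi x$ is logconcave with covariance at most $e^2I$.

Let $\varphi$ be 1-Lipschitz. By Theorem 3.2(b) and Lemma 4.1(a), the mean of $\varphi(\Pi x)$ changes by $O(1)$ in each phase. Under the isotropic densities $f$ and $g$,
$$\mathsf E|\varphi(x)-\varphi(\Pi x)|\le\sqrt{\dim F}\le C_1k.$$
Therefore $|\mathsf E_f\varphi-\mathsf E_g\varphi|=O(k)$. □

For example, let $f$ be uniform on $[-\sqrt3,\sqrt3]^n$. Let $g$ be its image under rotation by $45^\circ$ in $\lfloor n/2\rfloor$ disjoint coordinate planes. The mean absolute value of each rotated coordinate falls from $\sqrt3/2$ to $\sqrt6/3$. Testing with $\varphi=\|x\|_1/\sqrt n$ gives $W_1(f,g)=\Omega(\sqrt n)$. So $d(f,g)=\Theta(\sqrt n)$, although $f$ and $g$ have the same mean, covariance and entropy. In particular, the isotropic logconcave densities have diameter $\Theta(\sqrt n)$ under $d$.

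## 7 Conclusions and future work

Our lower bounds apply to any search that meets the two requirements of Section 1, however it chooses its distributions. For $\varepsilon\le n^{-2}$, replacing the Boltzmann family can save a factor of order $n^{1/4}$ in the number of phases, and no more.

The schedule of Theorem 2.1 is built from knowledge of the target set, so it does not give a faster algorithm in the membership oracle model. We do not know how close an algorithm can come to OPT if it must choose each density from earlier samples.

Theorem 2.1 also leaves OPT undetermined when it is much smaller than $\sqrt n$. The examples in Sections 4.3 and 6 show that covariance alone cannot describe that range.

## A Remaining proofs

**Proof.** [of Lemma 3.5] Let $S=\{g>0\}$, and let $S_r$ be its Euclidean $r$-neighborhood. As $\lambda$ grows from $1$ to $\infty$, the logconcave function $\min(f,\lambda g)$ increases from $\min(f,g)$ to $f1_S$. As $r$ grows from $0$ to $\infty$, the logconcave function $f1_{S_r}$ increases from $f1_S$ to $f$. Together these form an increasing family whose integral rises continuously from at least $\tau$ to $1$.

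If $0\le p\le p'$ and $\int p\ge\frac12\int p'$, then the normalizations of $p$ and $p'$ are adjacent. So by doubling the integral in each phase, we join the normalization of $\min(f,g)$ to $f$ in at most $\lceil\log_2(1/\tau)\rceil$ phases. The same construction applies with $f$ and $g$ exchanged.

If $\tau\ge1/2$, every normalized member of the two families is adjacent to $f$ or to $g$, and together they form the required path. In the objective-based case, where $g=\omega(\ell)1_K$, take $S$ to be the slab $\{x:\omega(\ell(x))>0\}$. Every function in the construction is then objective-based. □

**Proof.** [of Lemma 3.6] By (2), $m$ is nonincreasing. Let $r=\lfloor\sqrt J\rfloor+1$. Cut $[a,b]$ into $r$ equal parts. Cut it also at $r-1$ points that divide the range of $m$ into $r$ equal parts. This gives at most $2r$ intervals, and on each the right side of (2) is at most $J/r^2\le1$. By Pinsker's inequality, the left side of (2) is at least four times the squared total variation distance. So the densities at the two ends of each interval are adjacent. □
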